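# A SHORT PROOF OF THE CHIDUME–ROMANUS–NNYABA THEOREM FOR GENERALIZED Φ-STRONGLY MONOTONE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, uniformly convex real Banach space, and suppose that a bounded, generalized $\Phi$-strongly monotone map $A:E\to E^*$ has a zero. We give a short proof that the iterates $u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n)$ converge in norm to this zero, provided that the steps tend to $0$, have infinite sum, and satisfy an explicit smallness condition depending on $E$, $A$ and $u_1$. The proof uses one elementary estimate three times. It yields the main theorem of Chidume, Romanus and Nnyaba with the smallness constant that their argument requires. An example shows that the constant printed in their proof needs this correction.

*Key words and phrases.* Monotone map, duality map, mirror descent, strong convergence.

## 1. INTRODUCTION

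Let $E\neq\{0\}$ be a real Banach space with dual $E^*$. A map $A:E\to E^*$ is *bounded* if it takes bounded sets to bounded sets. It is *generalized $\Phi$-strongly monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\Phi(\|x-y\|)\qquad(x,y\in E)$$
for a strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ vanishing at $0$. Such a map has at most one zero. When $A$ is the derivative of a convex function, finding that zero amounts to minimizing the function.

For maps of accretive type, which send $E$ into itself, zeros are classically approximated by $x_{n+1}=x_n-\lambda_nAx_n$; see Chidume [4]. For maps into $E^*$ the step is taken in the dual. If $E$ is smooth, the *normalized duality map* assigns to $x$ the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. If $E$ is also uniformly convex, $J$ is bijective, and one can iterate
$$u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n),\qquad n\ge1.\tag{1.1}$$
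Chidume, Romanus and Nnyaba obtained the following result, extending work of Diop et al. [8] on strongly monotone maps and of Chidume, Chidume and Bello [5] in $L_p$.

**Theorem 1.1** ([7, Theorem 3.1]). *Suppose that $E$ is uniformly convex and uniformly smooth, that $A:E\to E^*$ is bounded and generalized $\Phi$-strongly monotone, and that $Au^*=0$. Let $u_1\in E$, and let $\{\lambda_n\}\subset(0,1)$ satisfy*
$$\text{(i) }\sum_n\lambda_n=\infty,\qquad\text{(ii) }\sum_n\lambda_n\omega(\lambda_nM)<\infty,\qquad\text{(iii) }\omega(\lambda_nM)\le\gamma_0\ \text{ for all }n.$$
*Then the sequence (1.1) converges in norm to $u^*$.*

The constants are as follows. Choose any $\delta>0$ and any
$$r\ge\max\{\phi(u^*,u_1),\ 4\delta^2+\|u^*\|^2\},\tag{1.2}$$
where $\phi$ is defined in (2.1). Put
$$R=\|u^*\|+\sqrt r,\qquad M=\sup_{\|u\|\le R}\|Au\|,\qquad\gamma_0=\min\Big\{\delta,\frac{\Phi(\delta)}{2M}\Big\},\tag{1.3}$$
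and let $\omega$ be a modulus of continuity of $J^{-1}$ on $\{f\in E^*:\|f\|\le R+M\}$.

The statement in [7] leaves $\gamma_0$ unspecified. Its proof sets $\gamma_0=\min\{\delta,\Phi(\delta)\}$, but the last display of its Step 1 uses $2M\omega(\lambda_nM)\le\Phi(\delta)$. Thus (1.3) gives the value actually used there. With the printed value the assertion is false (Example 3.3).

Related convergence theorems are due to Chidume, Nnakwe and Adamu [6], to Aibinu and Mewomo [1] for multivalued maps with a range condition, and to Sow et al. [13] in uniformly convex spaces with uniformly Gâteaux differentiable norm.

The proof in [7] first establishes boundedness. It then applies a lemma of Tan and Xu to see that $\phi(u^*,u_n)$ converges, and identifies the limit along a subsequence. Finally it passes from $\phi$ to the norm by a result of Kamimura and Takahashi [9]. The finite-dimensional analysis of mirror descent by Zhou et al. [14] has a similar design.

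In this paper a single two-case estimate for one step does all of this work. At the fixed scale $\delta$ it gives boundedness. At an arbitrary scale it gives $\phi(u^*,u_n)\to0$. Applied to a trial step with a fixed step size, which the algorithm need not take, it gives convergence in norm. No convergence lemma for real sequences is invoked, and the Kamimura–Takahashi result is not needed. The only geometric input is the existence of $\omega$, which Theorem 1.1 already presupposes. As a by-product, (ii) weakens to $\lambda_n\to0$, and uniform smoothness weakens to smoothness.

The ingredients have precedents. The one-step computation, the distinction between points near to and far from $u^*$, and the choice (1.2) occur in the boundedness argument of [7]. The trapping argument in our Step 2 is a familiar one; see Kohlenbach and Powell [10, Lemma 3.4] for an abstract form, and Mertikopoulos and Zhou [11] for its use in mirror descent. The trial step adapts the usual proof that a function with $L$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2L(f-\inf f)$; see Nesterov [12, §2.1]. Our contribution is to derive the entire theorem from one estimate.

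## 2. PRELIMINARIES

From now on, $E$ is smooth and uniformly convex.

**Definition 2.1.** A *modulus of continuity* of a map $S$ on a set $B$ is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(s)\to0$ as $s\to0$ and $\|Sf-Sg\|\le\omega(\|f-g\|)$ for all $f,g\in B$.

We use Alber's functional [2],
$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2\ \ge\ 0.\tag{2.1}$$
For all $p,u,v\in E$,
$$\phi(p,v)\le\phi(p,u)+2\langle v-p,Jv-Ju\rangle,\tag{2.2}$$
$$\phi(p,v)\le\|v-p\|^2+\|p\|^2.\tag{2.3}$$
Indeed, on expanding, the right side minus the left side equals $\phi(v,u)$ in (2.2) and $\phi(v-p,v)$ in (2.3). The first computation is the three-point identity of Chen and Teboulle [3]. Inequality (2.3) appears, with a different proof, in [7, Lemma 2.5].

The next fact is classical, and it is what gives meaning to (1.1) and to $\omega$. We recall its proof to keep the paper self-contained.

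**Lemma 2.2.** *The map $J$ is a bijection, and $J^{-1}$ has a modulus of continuity on every ball of $E^*$.*

*Proof.* A uniformly convex Banach space is reflexive, so every functional attains its norm and $J$ is onto. Suppose that bounded sequences satisfy $\|Jx_n-Jy_n\|\to0$ and $\inf_n\|x_n-y_n\|>0$. Since $J$ preserves norms, we may assume that $\|x_n\|$ and $\|y_n\|$ have a common limit $\ell$, necessarily positive. Then
$$\|x_n+y_n\|\,\|x_n\|\ge\langle x_n+y_n,Jx_n\rangle=\|x_n\|^2+\|y_n\|^2+\langle y_n,Jx_n-Jy_n\rangle\to2\ell^2.$$
Hence $\|x_n+y_n\|\to2\ell$, contrary to uniform convexity. Thus $J$ is injective, and $J^{-1}$ is bounded and uniformly continuous on balls. ∎

## 3. MAIN RESULTS

We need only the following property of $A$: there are $u^*\in E$ and a function $\Phi$, positive on $(0,\infty)$, such that
$$\langle u-u^*,Au\rangle\ge\Phi(\varepsilon)\quad\text{whenever }\|u-u^*\|\ge\varepsilon>0.\tag{3.1}$$
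Every generalized $\Phi$-strongly monotone map with $Au^*=0$ has this property.

Given a bounded $A$ satisfying (3.1) and a point $u_1\in E$, choose $\delta,r,R,M,\omega$ as in Section 1. Then $0<M<\infty$. Put
$$\gamma(\varepsilon)=\min\Big\{\varepsilon,\frac{\Phi(\varepsilon)}{2M}\Big\},$$
so that $\gamma_0=\gamma(\delta)$. Our conditions on $\{\lambda_n\}\subset(0,1)$ are
$$\text{(C1) }\sum_n\lambda_n=\infty,\qquad\text{(C2) }\lambda_n\to0,\qquad\text{(C3) }\omega(\lambda_nM)\le\gamma(\delta)\ \text{ for all }n.$$

**Theorem 3.1.** *Suppose that $E$ is smooth and uniformly convex, and that $A:E\to E^*$ is bounded and satisfies (3.1). If $u_1\in E$ and (C1)–(C3) hold, then the sequence (1.1) converges in norm to $u^*$.*

*Proof.* Write $D(u)=\phi(u^*,u)$. By (2.1), $D\ge0$, and $D(u)\le r$ implies $\|u\|\le R$.

**Claim.** *Let $\varepsilon>0$ and $t\in(0,1)$ satisfy $\omega(tM)\le\gamma(\varepsilon)$. Let $D(u)\le r$ and $v=J^{-1}(Ju-tAu)$.*

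*(a) If $\|u-u^*\|<\varepsilon$, then $\|v-u^*\|<2\varepsilon$.*

*(b) If $\|u-u^*\|\ge\varepsilon$, then $D(v)\le D(u)-t\Phi(\varepsilon)$.*

Both $Ju$ and $Jv$ have norm at most $R+M$, so $\|v-u\|\le\omega(tM)\le\gamma(\varepsilon)$. This gives (a). In case (b), (2.2) and (3.1) give
$$D(u)-D(v)\ge2t\langle v-u^*,Au\rangle\ge2t\big(\Phi(\varepsilon)-M\|v-u\|\big)\ge t\Phi(\varepsilon),$$
which proves the Claim.

**Step 1: $D(u_n)\le r$ for all $n$.** This holds for $n=1$ by (1.2). If it holds for $n$, apply the Claim to $u_n$ with $\varepsilon=\delta$ and $t=\lambda_n$. In case (a), (2.3) gives $D(u_{n+1})\le4\delta^2+\|u^*\|^2\le r$. In case (b), $D(u_{n+1})\le D(u_n)\le r$.

**Step 2: $D(u_n)\to0$.** Fix $\varepsilon>0$. By (C2), the Claim applies to $u_n$ with $t=\lambda_n$ for all $n$ from some $N$ on. In case (a), inequality (2.2) with $p=u=u^*$ gives
$$D(u_{n+1})\le2\|u_{n+1}-u^*\|\,(\|u_{n+1}\|+\|u^*\|)\le8R\varepsilon.$$
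In case (b), $D$ drops by at least $\lambda_n\Phi(\varepsilon)$. By induction,
$$D(u_n)\le\max\Big\{8R\varepsilon,\ r-\Phi(\varepsilon)\sum_{k=N}^{n-1}\lambda_k\Big\}\qquad(n\ge N).\tag{3.2}$$
By (C1), $D(u_n)\le8R\varepsilon$ for all large $n$.

**Step 3: $u_n\to u^*$.** Fix $\varepsilon>0$, and fix one $t\in(0,1)$ with $\omega(tM)\le\gamma(\varepsilon)$. If $\|u_n-u^*\|\ge\varepsilon$, then (b), applied to $u_n$ with this $t$, gives $D(u_n)\ge t\Phi(\varepsilon)$, because $D(v)\ge0$. By Step 2 this happens for only finitely many $n$. ∎

**Corollary 3.2.** *Theorem 1.1 holds, with the constants (1.2)–(1.3).*

*Proof.* Only (C2) needs checking. The function $s\mapsto s\,\omega(sM)$ is nondecreasing, and it is positive for $s>0$ because $J^{-1}$ is injective. Hence (ii) forces $\lambda_n\to0$. ∎

**Example 3.3.** The constant $\gamma_0$ in Theorem 1.1 cannot be replaced by $\min\{\delta,\Phi(\delta)\}$. Take $E=\mathbb C$, viewed as the Euclidean plane, so that $J$ is the identity and $\omega(s)=s$. With $a_+=\max\{a,0\}$, let
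$$Az=(1+9i)z+300(|z|^2-4)_+\,z.$$
The last term is the gradient of the convex function $75(|z|^2-4)_+^2$. Hence $A$ is bounded and generalized $\Phi$-strongly monotone with $\Phi(s)=s^2$, and $u^*=0$.

Choose $u_1=2$, $\delta=1$, $r=4$ and $\lambda_n=1/(20n)$. Then $M=2\sqrt{82}<20$, conditions (i) and (ii) hold, and $\omega(\lambda_nM)<1=\min\{\delta,\Phi(\delta)\}$.

Since $|u_2|^2=4.42$, the inequality $|u_n|^2\ge4+n/5$ holds for $n=2$. Whenever it holds,
$$\operatorname{Re}\frac{u_{n+1}}{u_n}\le1-\frac{300}{20n}\cdot\frac n5=-2.$$
So $|u_{n+1}|\ge2|u_n|$, and the inequality passes to $n+1$. Therefore $|u_n|\to\infty$.

Escape to infinity is the only way in which convergence can fail when (C3) is dropped.

**Corollary 3.4.** *Let $E$ and $A$ be as in Theorem 3.1, and let $\{\lambda_n\}\subset(0,1)$ satisfy (C1) and (C2). Then either $u_n\to u^*$ or $\|u_n\|\to\infty$.*

*Proof.* Suppose that some subsequence is bounded. Take $\delta=1$ and $r\ge4+\|u^*\|^2$ such that $\phi(u^*,u_n)\le r$ along it. For the corresponding $M$ and $\omega$, the inequality in (C3) holds for all large $n$. Apply Theorem 3.1 starting from a sufficiently late term of the subsequence. ∎

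## 4. APPLICATION TO CONVEX OPTIMIZATION PROBLEMS

A minimizer $u^*$ of $f:E\to\mathbb R$ is *strong* if every minimizing sequence converges to $u^*$ in norm. We assume this in place of the coercivity in [7, Theorem 4.6]. Coercivity alone does not ensure a unique minimizer, as $f(x)=(|x|-1)_+^2$ on $\mathbb R$ shows.

**Theorem 4.1.** *Suppose that $E$ is smooth and uniformly convex. Let $f:E\to\mathbb R$ be convex, Gâteaux differentiable and bounded on bounded sets, with a strong minimizer $u^*$. Put*
$$A=df,\qquad\Phi(\varepsilon)=\inf\{f(u)-f(u^*):\|u-u^*\|\ge\varepsilon\}.$$
*If $u_1\in E$ and (C1)–(C3) hold, then the sequence (1.1) converges in norm to $u^*$.*

*Proof.* Convexity gives $\langle h,Au\rangle\le f(u+h)-f(u)$. Taking the supremum over $\|h\|\le1$ shows that $A$ is bounded. Taking $h=u^*-u$ gives (3.1), and $\Phi(\varepsilon)>0$ for $\varepsilon>0$ because the minimizer is strong. Now apply Theorem 3.1. ∎

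**Remark 1.** In a Hilbert space, with $\omega(s)=s$, condition (ii) says that $\sum\lambda_n^2<\infty$. Theorem 3.1 also admits $\lambda_n=c/\sqrt n$ and $\lambda_n=c/\log(n+1)$ for sufficiently small $c>0$. It does so in every smooth, uniformly convex space, in particular in $L_p$ for $1<p<\infty$.

**Remark 2.** The proof of Theorem 3.1 gives a rate. Given $\varepsilon>0$, choose $t$ as in Step 3 and put $\eta=t\Phi(\varepsilon)/(9R)$. Choose $N$ such that $\omega(\lambda_kM)\le\gamma(\eta)$ for all $k\ge N$. If $\sum_{k=N}^{n-1}\lambda_k\ge r/\Phi(\eta)$, then (3.2) gives $D(u_n)\le8R\eta<t\Phi(\varepsilon)$, and hence $\|u_n-u^*\|<\varepsilon$.
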